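# The Price of Convexity in Robust Queueing

Claude

*Autonomous unpublished manuscript*

Robust queueing bounds the waiting time by its maximum over a convex set of inter-arrival and service times. We determine how good such a bound can be for the first-come first-served $GI/GI/m$ queue, when the set must contain the random input with a prescribed probability. Inter-arrival times have finite variance. Service times are non-constant with mean one, and have either a finite moment of order above two ($\alpha=2$) or a power tail of index $\alpha\in(1,2)$.

**(a)** As $m\to\infty$, there is an explicit critical traffic intensity $\rho_c<1$. Below it, a polyhedron certifies zero waiting. At any fixed $\rho\in(\rho_c,1)$, no convex set gives a steady-state bound below $1/\rho_c-1/\rho-o(1)$, although the probability of waiting tends to zero. The critical value is $1/2$ for exponential service and $1-1/\alpha$ for Pareto service.

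**(b)** At such a $\rho$, order $m$ integer variables are necessary and sufficient to describe a set that certifies zero waiting.

**(c)** For $\rho$ near one and a fixed coverage probability of at least $1/2$, the best convex steady-state bound has order $(1/m+1-\rho)(1-\rho)^{-1/(\alpha-1)}$, uniformly in $m$.

*Key words:* Queueing Theory, Robust Optimization, Many Servers, Heavy Tails, Lower Bounds

## 1. Introduction

By the formula of Lindley (1952), the waiting time in a single-server queue is a maximum of linear functions of the inter-arrival and service times. Bertsimas et al. (2011) and Bandi et al. (2015) developed a method of performance analysis that suits this structure. One collects inequalities that the input satisfies with high probability, and maximizes the delay subject to them.

Bandi et al. (2015) carried the method to first-come first-served (FCFS) queues with $m$ servers. With unit mean service time, tail coefficient $\alpha$ and variability parameters $\Gamma_a,\Gamma_s$, their Theorem 3 bounds the system time over a polyhedron by

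$$\frac{\alpha-1}{\alpha^{\alpha/(\alpha-1)}}\cdot\frac{\lambda^{1/(\alpha-1)}\left(\Gamma_a+\Gamma_s/m^{1/\alpha}\right)^{\alpha/(\alpha-1)}}{(1-\rho)^{1/(\alpha-1)}}+\frac m\lambda,\qquad \lambda=\rho m. \tag{1}$$

For fixed $\Gamma_s>0$ and $\rho$ near one, this is at least of order $(1-\rho)^{-1/(\alpha-1)}$, however many servers there are. In the stochastic queue, waiting disappears as $m$ grows at fixed $\rho<1$. We ask how much of this gap a better uncertainty set can close.

Part of it can be closed. In heavy traffic, another polyhedron improves the order $(1-\rho)^{-1/(\alpha-1)}$ by the factor $\min\{m,1/(1-\rho)\}$. The rest is caused by convexity itself: no convex set that contains the input with probability $1/2$ gives a better order. The loss also has an exact form in terms of staffing. To certify that a job does not wait in a large $M/M/m$ queue, the best convex set needs asymptotically twice as many servers as the queue does.

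Three lines of earlier work are closest to ours.

**(a) Robust Queueing:** Bertsimas et al. (2018) construct uncertainty sets with probabilistic guarantees for the single-server queue. Bandi et al. (2018) treat transient multi-server queues. Whitt and You (2018) and You (2026) develop calibrated single-server approximations. Each of these works analyzes particular sets or formulas. We know of no earlier result that identifies the best bound over all convex sets for a multi-server queue.

**(b) Probabilistic Bounds:** Li and Goldberg (2025) show that the mean stationary wait is $O(1/(\lambda(1-\rho)))$, uniformly in $m$, when service times have a moment of order above two. Hong (2025) obtains small constants for light tails. Our results show that convex uncertainty sets cannot reproduce this order when $\rho$ is near one and $m(1-\rho)$ is large.

**(c) Convex Majorization:** The critical value comes from the Hardy–Littlewood transform, whose connection with the convex order is classical (Dubins and Gilat 1978, Meilijson and Nádas 1979). The bound of an indicator by a hinge function is standard for chance constraints (Nemirovski and Shapiro 2006). Our treatment of integer variables adapts the parity argument of Lubin et al. (2022). What we add is that the transform governs all convex sets in the queueing problem, whether or not their constraints are separable, and that the resulting threshold is attained over arbitrarily long horizons.

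The paper is organized as follows.

- **(a)** Section 2 defines the best convex bound.
- **(b)** Section 3 proves the lower bound above the critical traffic intensity, also for sets with integer variables.
- **(c)** Section 4 constructs polyhedra with coverage guarantees, and shows that the critical value and the order of the number of integer variables are sharp.
- **(d)** Section 5 determines the order of the best bound in heavy traffic. For power tails, this includes its dependence on the coverage probability.

## 2. The Framework

Consider an initially empty FCFS queue with $m$ servers, inter-arrival times $\mathbf T=(T_1,\dots,T_n)$ and service times $\mathbf X=(X_1,\dots,X_n)$, all nonnegative. Job $i$ arrives at $A_i=T_1+\dots+T_i$, begins service at $B_i$, and completes at $C_i=B_i+X_i$. It is in service on $[B_i,C_i)$. We have $B_i=A_i$ for $i\le m$, and

$$B_i=\max\{A_i,\ m^{\text{th}}\text{ largest of }C_1,\dots,C_{i-1}\}\qquad\text{for } i>m. \tag{2}$$

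The waiting time $W_i=B_i-A_i$ is a continuous function of the input. The times $B_i$ are nondecreasing, and at most $m$ jobs are in service at once. We need two further facts.

**PROPOSITION 1.**

**(a)** *For $t\ge A_i$, we have $B_i\le t$ if and only if fewer than $m$ of the jobs $1,\dots,i-1$ complete after $t$.*

**(b)** *If jobs $i+1,\dots,n$ all wait, then at each time in $[B_i,B_n)$ exactly $m$ of the jobs $1,\dots,n-1$ are in service.*

*Proof of Proposition 1.* Part (a) restates Eq. (2). For (b), let $B_{j-1}\le t<B_j$ with $i<j\le n$. Since $B_j>A_j$, at least $m$ earlier jobs complete at or after $B_j$. All of them began by $B_{j-1}$. □

### 2.1. The Best Convex Bound

**ASSUMPTION 1. (Queueing Primitives)**

**(a)** *$T_i=\tau_i/\lambda$, where $\lambda=\rho m$ and $0<\rho<1$. The $\tau_i$ are i.i.d. with mean one and finite variance, and are independent of the service times.*

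**(b)** *The $X_i$ are i.i.d. copies of a non-constant variable $X$ with mean one and tail $\bar F(x)=\mathbb P(X>x)$. Either $\mathbb E X^{p}<\infty$ for some $p>2$, and we set $\alpha=2$, or $x^\alpha\bar F(x)$ has a positive finite limit for some $\alpha\in(1,2)$.*

Assumption 1 holds throughout. For $\mathcal U\subseteq\mathbb R_+^{2n}$, write $\widehat W_n(\mathcal U)=\sup_{\mathcal U}W_n$. We call $\mathbb P(\mathcal U)=\mathbb P((\mathbf T,\mathbf X)\in\mathcal U)$ the *coverage* of $\mathcal U$. For $\eta\in(0,1)$, the best convex steady-state bound is

$$\widehat W(m,\rho,\eta)=\sup_{n\ge1}\ \inf\left\{\widehat W_n(\mathcal U):\ \mathcal U\text{ closed and convex},\ \mathbb P(\mathcal U)\ge1-\eta\right\}. \tag{3}$$

A *set with $d$ integer variables* is the projection onto $(\mathbf T,\mathbf X)$ of those points of a finite-dimensional closed convex set at which $d$ designated auxiliary coordinates are integers. Any number of continuous auxiliary coordinates is allowed.

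We make three remarks on these definitions.

**(a) Generality:** The set in Eq. (3) may depend on $n,m,\rho$ and on both distributions. It may couple arrivals with services, and it need not be tractable. Convexity refers to the job-indexed coordinates $(\mathbf T,\mathbf X)$, as in Bandi et al. (2015).

**(b) Coverage:** The coverage requirement makes the worst case an upper bound on the $(1-\eta)$-quantile of $W_n$. For $m=1$ nothing is lost, because $\{W_n\le w\}$ is itself a polyhedron. Approximations whose parameters are fitted to simulated means make no coverage claim, and our lower bounds do not address them.

**(c) System Time:** Adding the constraint $X_n\le1/\eta$ costs at most $\eta$ in coverage. Hence, for fixed $\eta$, the heavy-traffic orders found below also hold for the system time $W_n+X_n$.

### 2.2. Notation

We write $\varepsilon=1-\rho$ and $\pi(a)=\mathbb E(X-a)^+$. Service times are indexed backward from job $n$ by $Y_j=X_{n-j}$. In probability estimates, we extend the i.i.d. sequences to nonpositive indices. The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the laws of $\tau_1$ and $X$.

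In both cases of Assumption 1(b), for all $y>0$,

$$\pi(y)\le Ky^{1-\alpha},\qquad \int_0^y\pi(s)\,ds\le Ky^{2-\alpha},\qquad \int_0^y\sqrt{\bar F(s)}\,ds\le Ky^{1-\alpha/2}. \tag{4}$$

For $\alpha<2$, this follows by integrating $\bar F(s)\le Ks^{-\alpha}$. For $\alpha=2$, we have $\pi(y)\le\mathbb EX^2/y$, and both integrals converge at infinity.

## 3. A Lower Bound for Many Servers

An informal argument explains the exponential case. At a typical instant, about $\rho m$ jobs are in service, and their residual times have mean one. A convex set that contains most inputs also contains their averages. Averaging turns these residual times, and all later service times, into values near one. No server is then released for one time unit, during which $\rho m$ more jobs arrive. A queue forms if $2\rho>1$.

We now prove a general version of this statement.

### 3.1. The Critical Traffic Intensity

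For $0<u\le1$ and $t\ge0$, define

$$q(u)=\inf\{x\ge0:\bar F(x)\le u\},\qquad Q(u)=\frac1u\int_0^uq(v)\,dv,\qquad H(t)=\sup\{u:Q(u)\ge t\},$$

with $\sup\emptyset=0$. Thus $Q(u)$ is the mean of the largest fraction $u$ of the service times. It is continuous and nonincreasing. The function $H$ is the tail of the Hardy–Littlewood transform of $X$. Set

$$\kappa=1+\int_0^\infty\bar F(x)\ln\frac1{\bar F(x)}\,dx,\qquad \rho_c=\frac1\kappa. \tag{5}$$

The integral is the cumulative residual entropy of Rao et al. (2004). Assumption 1 gives $1<\kappa<\infty$. The following properties are classical, and we include their short proofs.

**PROPOSITION 2.**

**(a)** *$\int_0^\infty H(t)\,dt=\kappa$, and $Q(H(t))\ge t$ whenever $H(t)>0$.*

**(b)** *For all $t,\delta>0$, there is a convex piecewise linear function $\varphi\ge\mathbf 1_{(t,\infty)}$ with $\mathbb E\varphi(X)\le H(t)+\delta$.*

*Proof of Proposition 2.* Since $q(u)>x$ exactly when $u<\bar F(x)$, Fubini's theorem gives

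$$\int_0^\infty H=\int_0^1Q=\int_0^1q(u)\ln\frac1u\,du=\int_0^\infty\!\!\int_0^{\bar F(x)}\ln\frac1u\,du\,dx=\kappa.$$

The second claim in (a) follows from the continuity of $Q$.

For (b), let $u=H(t)+\delta$. If $u\ge1$, take $\varphi=1$. Otherwise $a=q(u)\le Q(u)<t$, and $\pi(a)=u(Q(u)-a)\le u(t-a)$. Take $\varphi(x)=(x-a)^+/(t-a)$. □

### 3.2. Averages of Typical Service Times

We use the bounded differences inequality of McDiarmid (1989). If $f$ is a function of $N$ independent variables that changes by at most one when any single variable changes, then

$$\mathbb P(f-\mathbb Ef\ge r)\le e^{-2r^2/N}\quad\text{and}\quad\mathbb P(f-\mathbb Ef\le-r)\le e^{-2r^2/N}\qquad\text{for } r>0. \tag{6}$$

**PROPOSITION 3.** *Fix $\delta>0$ and an integer $J\ge1$. There are an integer $k$ and constants $c,m_0>0$, depending on $\delta$, $J$ and the law of $X$, with the following property. Let $m\ge m_0$ and $N=Jm$, and let $t_1,\dots,t_N\ge0$ satisfy*

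$$\sum_{j=1}^NH(t_j+\delta)\ge(1+3\delta)m. \tag{7}$$

*Then every Borel set $E\subseteq\mathbb R_+^N$ with $\mathbb P((Y_1,\dots,Y_N)\in E)>e^{-cm}$ contains $k$ points, not necessarily distinct, whose average $\mathbf y$ satisfies $y_j>t_j$ for at least $m$ indices $j$.*

*Proof of Proposition 3.* We construct $k$ dependent samples with a suitable average, and then move each of them into $E$.

**(a) Coupling.** Put $u_j=H(t_j+\delta)$, and let $\xi_j$ be independent Bernoulli variables with means $u_j$. Given these, draw independent variables $V_j^{(i)}$ for $i\le k$ and $j\le N$. Here $V_j^{(i)}$ is uniform on $(0,u_j)$ if $\xi_j=1$, and uniform on $(u_j,1)$ otherwise.

Set $Y_j^{(i)}=q(V_j^{(i)})$. Each vector $\mathbf Y^{(i)}$ has i.i.d. coordinates distributed as $X$. Let $\bar{\mathbf Y}$ be the average of the $k$ vectors. Splitting each variable into its minimum with a level $M$ and its excess over $M$ gives

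$$\mathbb E\left|\bar Y_j-\mathbb E[\bar Y_j\mid\xi_j]\right|\le M/\sqrt k+2\pi(M).$$

Choose $M$, and then $k$, so that the right side is at most $\delta^2/J$.

On $\{\xi_j=1\}$, the conditional mean is $Q(u_j)\ge t_j+\delta$. Markov's inequality therefore gives $\mathbb P(\bar Y_j>t_j)\ge u_j-\delta/J$. The number of indices with $\bar Y_j>t_j$ has mean at least $(1+2\delta)m$. It is a sum of independent indicators, so its variance is at most $Jm$. For large $m$, it is at least $(1+\delta)m$ with probability at least $1/2$.

**(b) Correction.** Let $r=\delta m/(2k)$ and $c=\delta^2/(2k^2J)$, so that $2r^2/N=cm$. By inner regularity, we may assume that $E$ is compact. Let $f(\mathbf y)$ be the least number of coordinates of $\mathbf y$ that must be changed to reach $E$.

Since $\mathbb P(f=0)>e^{-cm}$, Eq. (6) forces $\mathbb Ef<r$. A second use of Eq. (6) gives $\mathbb P(f(\mathbf Y^{(i)})\ge2r)\le e^{-cm}$ for each $i$.

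Once $ke^{-cm}<1/2$, some outcome satisfies both the conclusion of (a) and $f(\mathbf Y^{(i)})<2r$ for all $i$. Replace each $\mathbf Y^{(i)}$ by a nearest point of $E$. This changes the average in at most $2rk=\delta m$ coordinates, so at least $m$ coordinates remain above their thresholds. □

**THEOREM 1 (Lower Bound Above the Critical Traffic Intensity).** *Let $\rho_1<1$ and $w\ge0$ satisfy*

$$\rho_1\int_w^\infty H(t)\,dt>1. \tag{8}$$

*There are constants $c,K>0$, depending also on $\rho_1$ and $w$, such that the following holds for all $\rho\in[\rho_1,1)$, $m\ge K$ and $n>Km$. Every set $\mathcal U$ with $d$ integer variables and $\widehat W_n(\mathcal U)\le w$ satisfies*

$$\mathbb P(\mathcal U)\le e^{Kd-cm}+K/m.$$

*In particular, for fixed $\rho\in(\rho_c,1)$ and $\eta\in(0,1)$,*

$$\liminf_{m\to\infty}\widehat W(m,\rho,\eta)\ge\frac1{\rho_c}-\frac1\rho.$$

*Proof of Theorem 1.* By Eq. (8), we can choose $\delta>0$ and an integer $J$ with

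$$\int_0^JH(w+2\delta+s/\rho_1)\,ds>1+3\delta.$$

Let $N=Jm$ and $t_j=w+\delta+j/\lambda$. Since $H$ is nonincreasing and at most one, the sum in Eq. (7) is at least $m$ times this integral, minus one. So Eq. (7) holds for large $m$, uniformly in $\rho\ge\rho_1$. Take $k$ and $c$ from Proposition 3.

Let $G$ be the event that $A_n-A_{n-j}\le j/\lambda+\delta$ for all $j\le N$. By Kolmogorov's inequality,

$$\mathbb P(G^c)\le\frac{N\operatorname{Var}\tau_1}{(\lambda\delta)^2}\le\frac Km.$$

For $\mathbf a\in\{0,\dots,k-1\}^d$, let $\mathcal U_{\mathbf a}$ consist of the points of $\mathcal U$ that have a representation whose integer vector is congruent to $\mathbf a$ modulo $k$. These sets are $\sigma$-compact and cover $\mathcal U$. The average of any $k$ points of $\mathcal U_{\mathbf a}$ lies in $\mathcal U$, because the average of their integer vectors is integral.

Fix arrivals in $G$, and fix all service times other than $Y_1,\dots,Y_N$. Suppose that the corresponding section of $\mathcal U_{\mathbf a}$ has probability above $e^{-cm}$. Proposition 3 then gives a point of $\mathcal U$, with the same arrivals, at which $m$ indices $j$ satisfy

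$$C_{n-j}\ge A_{n-j}+Y_j>A_n-j/\lambda-\delta+t_j=A_n+w.$$

By Proposition 1(a), $W_n>w$ at this point, which is a contradiction.

Hence $\mathbb P(\mathcal U_{\mathbf a}\cap G)\le e^{-cm}$ for each $\mathbf a$, and $\mathbb P(\mathcal U)\le k^de^{-cm}+K/m$. The last assertion follows by taking $d=0$ and using $\int_w^\infty H\ge\kappa-w$. □

## 4. Uncertainty Sets with Coverage Guarantees

We first construct a polyhedron that works for all $m$ and $\rho$. We then use it to control the distant past and to show that the critical value in Theorem 1 is sharp.

### 4.1. A Polyhedron for All Loads

The set constrains partial sums of the excesses $(Y_j-a)^+$ at many levels $a$. One random variable controls all of these sums. Let

$$M_\ell(s)=\sum_{j=1}^\ell\left(\mathbf 1\{Y_j>s\}-\bar F(s)\right),\qquad D_N=\int_0^\infty\max_{\ell\le N}|M_\ell(s)|\,ds+\max_{\ell\le N}\left|\lambda(A_n-A_{n-\ell})-\ell\right|.$$

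The integral is a maximal version of the empirical Wasserstein distance studied by del Barrio et al. (1999).

**PROPOSITION 4.** *For all $N\ge1$ and $y>0$, we have $\mathbb P(D_N>y)\le KNy^{-\alpha}$. Consequently, $\mathbb ED_N\le KN^{1/\alpha}$.*

*Proof of Proposition 4.* Split the integral at $s=y$. By the inequalities of Minkowski and Doob, and by Eq. (4), the lower part has $L^2$ norm at most

$$\int_0^y2\sqrt{N\bar F(s)}\,ds\le K\sqrt N\,y^{1-\alpha/2}.$$

The upper part has mean at most $2N\pi(y)\le KNy^{1-\alpha}$. Each part therefore exceeds $y/3$ with probability at most $KNy^{-\alpha}$.

The arrival term satisfies the same estimate. This follows from Kolmogorov's inequality when $y\ge1$, and is trivial when $y<1$. Integrating the tail bound gives the bound on the mean. □

Let $\theta=\mathbb E\min(X,1)$ and $\beta=(1+1/\alpha)/2$. For $b>0$ and $0<\gamma\le\theta/8$, put $g(N)=b(1+\gamma N/b)^\beta$. This function is increasing, $g(N)/N$ is decreasing, and

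$$g(N)\le b+\gamma N,\qquad g(2^rN)\le2^{r\beta}g(N)\quad\text{for } r\ge0. \tag{9}$$

Let $\mathcal V$ be the set of nonnegative inputs that satisfy, for all $1\le N\le n-1$ and $0\le\ell\le N$,

$$\lambda(A_n-A_{n-N})\ge N-g(N), \tag{10}$$

$$\sum_{j=\ell+1}^N\min(Y_j,1)\ge\theta(N-\ell)-2g(N), \tag{11}$$

$$\sum_{j=1}^N(Y_j-a_j)^+\le\sum_{j=1}^N\pi(a_j)+g(N). \tag{12}$$

Eq. (12) is imposed for the increasing levels $a_j=\theta(j-\ell)^+/m$, and also for the constant levels $a_j=\theta N/(8m)$. These are finitely many convex piecewise linear constraints, so $\mathcal V$ is a polyhedron. Define

$$\Psi(m,\rho,\eta)=\varepsilon^{-(2-\alpha)/(\alpha-1)}+\frac1m(\varepsilon\eta)^{-1/(\alpha-1)}.$$

**THEOREM 2 (Worst Case Waiting Time with Coverage).** *For all $m,n\ge1$ and $\rho,\eta\in(0,1)$, the parameters $b$ and $\gamma$ can be chosen so that*

$$\mathbb P(\mathcal V)\ge1-\eta\qquad\text{and}\qquad\widehat W_n(\mathcal V)\le K\,\Psi(m,\rho,\eta).$$

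*Proof of Theorem 2.* The constants in this proof do not depend on $b$ or $\gamma$.

**(a) Coverage.** For any levels $0\le a_1\le\dots\le a_N$,

$$\sum_{j=1}^N\left[(Y_j-a_j)^+-\pi(a_j)\right]=\int_0^\infty M_{\#\{j:\,a_j\le s\}}(s)\,ds\le D_N.$$

Also, the centered sum in Eq. (11) equals $\int_0^1(M_N-M_\ell)\,ds\ge-2D_N$. So the input lies in $\mathcal V$ whenever $D_N\le g(N)$ for all $N$.

Group the integers $N$ into the range $N\le b/\gamma$, numbered $r=0$, and the ranges $2^{r-1}b/\gamma<N\le2^rb/\gamma$ for $r\ge1$. On range $r$ we have $g(N)\ge b2^{(r-1)\beta}$. Since $D_N$ is nondecreasing and $\alpha\beta>1$, Proposition 4 gives

$$1-\mathbb P(\mathcal V)\le K\sum_{r\ge0}\frac{2^rb}{\gamma}\left(b2^{(r-1)\beta}\right)^{-\alpha}\le\frac{Kb^{1-\alpha}}\gamma. \tag{13}$$

**(b) The Last Busy Period.** Fix a point of $\mathcal V$ with $W_n>0$, and let $n-\ell$ be the last job that does not wait. Put

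$$L=B_n-B_{n-\ell}=W_n+A_n-A_{n-\ell},\qquad d_j=(B_{n-\ell}-B_{n-j})^+.$$

By Proposition 1(b), all servers work throughout $[B_{n-\ell},B_n)$. Therefore

$$mL\le\sum_{j=1}^{n-1}\min\left\{L,(Y_j-d_j)^+\right\}. \tag{14}$$

Eq. (10) gives

$$\ell\le\rho m(L-W_n)+g(\ell), \tag{15}$$

and hence $\ell\le2(mL+b)$ by Eq. (9).

For $j>\ell$, the jobs $n-j,\dots,n-\ell-1$ begin service within an interval of length $d_j$. It follows that $\sum_{i=\ell+1}^j\min(Y_i,1)\le m(d_j+1)$. With Eq. (11), this gives

$$md_j\ge\theta(j-\ell)-2g(j)-m. \tag{16}$$

Now set

$$t_0=\gamma^{-1/(\alpha-1)},\qquad R=mL+b+mt_0,\qquad N=\lceil16R/\theta\rceil.$$

Then $t_0^{1-\alpha}=\gamma$ and $\gamma t_0\ge1$. Also, $\ell$, $mL$ and $mt_0$ are all at most $N$. In particular, $m\le\gamma N$. We split the sum in Eq. (14) at $j=N$.

**(c) Recent Jobs.** Let $N'=\min(N,n-1)$ and

$$\ell'=\min\left\{N',\ \ell+\lceil(2g(N)+m)/\theta\rceil\right\}.$$

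Eq. (16) gives $d_j\ge\theta(j-\ell')^+/m$ for all $j\le N'$. By Eq. (12), these jobs contribute at most

$$\ell'+\frac m\theta\int_0^{\theta N/m}\pi(s)\,ds+g(N)\ \le\ \ell'+\frac m\theta\int_0^{t_0}\pi(s)\,ds+N\pi(t_0)+g(N)\ \le\ \ell+K(b+\gamma N).$$

The last step uses Eqs. (4) and (9), together with $mt_0^{2-\alpha}=\gamma mt_0\le\gamma N$.

**(d) Old Jobs.** For $j>N$, Eqs. (9) and (16) give

$$md_j\ge\tfrac34\theta j-(\ell+2b+m)\ge\tfrac34\theta j-4R\ge\tfrac12\theta j.$$

Consider a nonempty range $2^rN<j\le J$, where $r\ge0$ and $J=\min(2^{r+1}N,n-1)$. Put $a=\theta J/(8m)$, and note that $a\ge2^rt_0$.

A job in this range contributes to Eq. (14) only if $Y_j>d_j\ge2a$. By Eq. (12) with constant level $a$, the number of such jobs is at most

$$\frac{J\pi(a)+g(J)}a=\frac{8m}\theta\left(\pi(a)+\frac{g(J)}J\right)\le Km\left(\gamma\,2^{-r(\alpha-1)}+2^{-r(1-\beta)}\frac{g(N)}N\right).$$

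Each contributes at most $L$. Summing over $r$ and using $mL\le N$, the old jobs contribute at most $K(b+\gamma N)$ in total.

**(e) Conclusion.** Combining (c) and (d) with Eqs. (14) and (15), we obtain a constant $K_1$ such that

$$mL\le\rho m(L-W_n)+K_1(b+\gamma mL+\gamma mt_0).$$

Choose $\gamma=\varepsilon\min\{\theta/8,\,1/(2K_1)\}$. Since $L\ge W_n$,

$$\tfrac12mW_n\le\rho mW_n+\tfrac12\varepsilon mL\le K_1(b+\gamma mt_0).$$

Here $\gamma t_0=\gamma^{-(2-\alpha)/(\alpha-1)}$. By Eq. (13), the choice $b=K(\varepsilon\eta)^{-1/(\alpha-1)}$ gives coverage at least $1-\eta$. □

### 4.2. Zero Waiting

**THEOREM 3 (Certifying Zero Waiting).** *Fix $\rho_1<1$. For all large $m$, all $n$ and all $\rho\le\rho_1$, there is a set $\mathcal U$ with $\widehat W_n(\mathcal U)=0$. Its coverage tends to one as $m\to\infty$, uniformly in $n$ and $\rho$. It can be taken to be*

**(a)** *a polyhedron, if $\rho_1<\rho_c$;*

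**(b)** *a set described by linear inequalities and $O(m)$ binary variables, for any $\rho_1<1$. The implied constant depends on $\rho_1$.*

*Proof of Theorem 3.* Let $\kappa'=\kappa$ in case (a) and $\kappa'=1$ in case (b). Choose $\rho'>\rho_1$ and $\sigma>0$ with $\rho'\kappa'+3\sigma<1$. Set $\Delta=\sigma/\rho'$, and choose $z>1$ with $(2z-1)\Delta<\sigma/\rho_1$.

Let $h=\lfloor\sigma m\rfloor$ and $n_r=n-rh$. For $r\ge0$, block $r$ consists of the jobs $i\ge1$ with $n_{r+1}<i\le n_r$. We will ensure that every nonempty block satisfies

$$B_{n_r}\le A_n-r\Delta. \tag{17}$$

The case $r=0$ says that $W_n=0$.

For $v\ge1$, Proposition 2(b) gives a convex piecewise linear $\varphi_v\ge\mathbf 1_{(v\Delta,\infty)}$ with $\mathbb E\varphi_v(X)\le H(v\Delta)+2^{-v}$. In case (b), choose $V$ with $\sum_{v>V}H(v\Delta)\le1$, and replace $\varphi_v$ by $\mathbf 1_{(v\Delta,\infty)}$ for $v\le V$. Since $\sum_vH(v\Delta)\le\kappa/\Delta$ and $\sum_v\bar F(v\Delta)\le1/\Delta$, in both cases

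$$\sigma\Big(1+\sum_{v\ge1}\mathbb E\varphi_v(X)\Big)\le\rho'\kappa'+3\sigma<1. \tag{18}$$

For $r\ge2$, apply Theorem 2 to job $n_r$ with $\eta_r=(m\sqrt r)^{1-\alpha}$. This gives a polyhedron $\mathcal V_r$ on which $W_{n_r}\le K'(1+\sqrt r)$, where $K'$ depends only on $\rho_1$ and the two distributions. Fix $r_0\ge2$ so that this bound is at most $(z-1)r\Delta$ for all $r\ge r_0$. Put $r_{s+1}=\lfloor zr_s\rfloor+1$.

**The Set.** Define $\mathcal U$ by the following constraints, imposed for nonempty blocks.

1. $A_n-A_{n_r}\ge(2z-1)r\Delta$ for all $r$.
2. The input lies in $\mathcal V_{r_s}$ for all $s\ge0$.
3. For each $r<r_0$, $\ h+\sum_{v\ge1}\sum_{i\in\text{block }r+v}\varphi_v(X_i)\le m$.

In case (a), this is a polyhedron. In case (b), we also require $X_i\le m^2$ in the blocks numbered at most $r_0+V$. Each indicator in constraint 3 can then be replaced by a binary variable $\zeta$ with $X_i\le v\Delta+m^2\zeta$. This uses at most $r_0Vh=O(m)$ binary variables.

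**Waiting.** If $r_s\le r<r_{s+1}$, then $r\le zr_s$. Constraints 1 and 2 give

$$B_{n_r}\le B_{n_{r_s}}\le A_n-zr_s\Delta\le A_n-r\Delta.$$

So Eq. (17) holds for all $r\ge r_0$.

For $r<r_0$, we argue by downward induction. Let $t=A_n-r\Delta$, so that $t\ge A_{n_r}$ by constraint 1. A job $i$ in block $r+v$ begins by $t-v\Delta$. It therefore completes after $t$ only if $X_i>v\Delta$. Job $n_r$ has at most $h-1$ predecessors in its own block. By constraint 3, fewer than $m$ of all its predecessors complete after $t$. Proposition 1(a) now gives Eq. (17).

**Coverage.** We have $h/\lambda\ge h/(\rho_1m)$, which tends to $\sigma/\rho_1>(2z-1)\Delta$. By the strong law of large numbers, constraint 1 holds for all $r$ with probability tending to one.

Since $r_s\ge r_0z^s$, constraint 2 fails with probability at most $\sum_s\eta_{r_s}=O(m^{1-\alpha})$.

In constraint 3, extend the sum to an infinite past, which can only increase it. Divided by $m$, the extended left side converges in $L^1$ to the left side of Eq. (18). This follows from the law of large numbers for each $v$ and the summability of the means. There are only $r_0$ such constraints, so all hold with probability tending to one.

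Finally, the bounds $X_i\le m^2$ fail with probability $O(1/m)$. These estimates are uniform in $n$ and in $\rho\le\rho_1$. □

### 4.3. Implications and Insights

**(a) Staffing:** Fix $\eta$ and let $\lambda\to\infty$. By Theorems 1 and 3(a), the least $m>\lambda$ with $\widehat W(m,\lambda/m,\eta)=0$ is $(\kappa+o(1))\lambda$. By Theorem 3(b), $(1+o(1))\lambda$ servers already make the probability of waiting at most $\eta$. Table 1 gives three examples.

**Table 1.** Staffing factor and critical traffic intensity.

| Service distribution (mean one) | $Q(u)$ | $\kappa$ | $\rho_c$ |
|---|---|---|---|
| Uniform on $[0,2]$ | $2-u$ | $3/2$ | $2/3$ |
| Exponential | $1+\ln(1/u)$ | $2$ | $1/2$ |
| Pareto with index $\alpha\in(1,2)$ | $u^{-1/\alpha}$ | $\alpha/(\alpha-1)$ | $1-1/\alpha$ |

**(b) Integer Variables:** At fixed $\rho\in(\rho_c,1)$ and fixed positive coverage, Theorem 1 shows that certifying zero waiting over long horizons takes $\Omega(m)$ integer variables. Theorem 3(b) shows that $O(m)$ suffice.

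**(c) Convex Majorants:** If a convex function $\Phi$ satisfies $\Phi\ge W_n$ on all inputs, Theorem 1 applies to its sublevel sets. The lower bound thus covers every sample-path bound that is a maximum of affine functions of $(\mathbf T,\mathbf X)$.

## 5. The Best Bound in Heavy Traffic

We now prove lower bounds that match Theorem 2. Throughout this section, $\mathcal U$ is closed and convex, $\mathbb P(\mathcal U)\ge1-\eta$ and $\eta\le1/2$. We take $\varepsilon$ below a small constant, and $n$ large in terms of $m$, $\rho$ and $\eta$.

Both arguments use the fact that a closed convex set contains the mean of every integrable distribution supported on it.

### 5.1. Fluctuations of the Total Work

**PROPOSITION 5.** *We have $\widehat W_n(\mathcal U)\ge cm^{-1}\varepsilon^{-1/(\alpha-1)}-K$. If $\alpha<2$, then also $\widehat W_n(\mathcal U)\ge cm^{-1}(\varepsilon\eta)^{-1/(\alpha-1)}-K$.*

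*Proof of Proposition 5.* Let

$$\Sigma_N=\sum_{j=1}^NY_j-m(A_n-A_{n-N}).$$

This is linear in the input, and its law does not depend on $m$. Jobs $n-N,\dots,n-1$ are served within the interval $[A_{n-N},\,B_n+\max_{j\le N}Y_j]$. Hence $W_n\ge\Sigma_N/m-\max_{j\le N}Y_j$.

Let $E$ be an event of positive probability on which the input lies in $\mathcal U$. Evaluating the last inequality at the conditional mean of the input gives

$$\widehat W_n(\mathcal U)\ge\frac1m\mathbb E[\Sigma_N\mid E]-\max_{j\le N}\mathbb E[Y_j\mid E]. \tag{19}$$

**(a) The First Bound.** Put $v=\varepsilon^{-\alpha/(\alpha-1)}$, so that $v^{1/\alpha}=\varepsilon v=\varepsilon^{-1/(\alpha-1)}$. By the generalized central limit theorem, as $\varepsilon\to0$, the finite-dimensional distributions of $\Sigma_{\lfloor sv\rfloor}/(\varepsilon v)$ converge to those of $Z_s-s$. Here $Z$ is a nondegenerate $\alpha$-stable Lévy process with mean zero, which is a Brownian motion when $\alpha=2$.

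By scaling, $\mathbb P(Z_{1/i}>1/i)\to\mathbb P(Z_1>0)>0$ as $i\to\infty$. Blumenthal's zero–one law then shows that, almost surely, $Z_{1/i}>1/i$ for infinitely many $i$. So there are $I$ and $\delta>0$ such that, for all small $\varepsilon$,

$$\mathbb P\Big(\max_{i\le I}\Sigma_{\lfloor v/i\rfloor}>\delta\varepsilon v\Big)\ge\frac34.$$

For some $N=\lfloor v/i\rfloor$, the event $E=\mathcal U\cap\{\Sigma_N>\delta\varepsilon v\}$ has probability at least $1/(4I)$. Then $\mathbb E[Y_j\mid E]\le4I$, and Eq. (19) gives the first bound.

**(b) The Second Bound.** By (a), it suffices to treat $\eta\le\eta_0$ for a constant $\eta_0$ of our choice. For a new constant $\delta>0$, put

$$y=\delta(\varepsilon\eta)^{-1/(\alpha-1)},\qquad N=\lfloor y/(16\varepsilon)\rfloor,\qquad\nu=N\bar F(y).$$

For small $\varepsilon$, we have $c\delta^{1-\alpha}\eta\le\nu\le K\delta^{1-\alpha}\eta$. Fix $\delta$ so that $\nu\ge4\eta$. Proposition 4 gives $\mathbb ED_N\le K\nu^{1/\alpha}y$. Choose $\eta_0$ so that $\nu\le1$ and $\mathbb ED_N\le y/64$. Since $\rho\ge1/2$,

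$$\mathbb E|\Sigma_N|\le2\,\mathbb ED_N+2\varepsilon N\le5y/32.$$

Let $E_i=\{Y_i>y\}$ and $E=\mathcal U\cap\bigcup_{i\le N}E_i$. Then $\mathbb P(E)\ge1-e^{-\nu}-\eta\ge\nu/4$. On $E$,

$$\Sigma_N\ge y-\sum_{i\le N}\mathbf 1_{E_i}|\Sigma_N-Y_i|.$$

The variable $\Sigma_N-Y_i$ is independent of $E_i$. Therefore

$$\mathbb E[\Sigma_N\mid E]\ge y-4\left(1+\mathbb E|\Sigma_N|\right)\ge3y/8-4.$$

Similarly, since $\mathbb E[X\mathbf 1\{X>y\}]\le Ky\bar F(y)$,

$$\mathbb E[Y_j\mid E]\le\frac4\nu\sum_{i\le N}\mathbb E[Y_j\mathbf 1_{E_i}]\le4+\frac{Ky}N\le K.$$

Eq. (19) completes the proof. □

### 5.2. Long Jobs Followed by Average Jobs

**PROPOSITION 6.** *Let $\alpha<2$. There is a constant $K_0$ such that, whenever $m\varepsilon\ge K_0$,*

$$\widehat W_n(\mathcal U)\ge c\,\varepsilon^{-(2-\alpha)/(\alpha-1)}-4.$$

*Proof of Proposition 6.* Put $t=\delta\varepsilon^{-1/(\alpha-1)}$, with $\delta>0$ fixed so that $t\bar F(4t)\ge16\varepsilon$ for all small $\varepsilon$. Let $N=\lceil\lambda t\rceil\ge mt/2$. Then

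$$N\bar F(4t)\ge8m\varepsilon,\qquad\varepsilon N^{1-1/\alpha}\ge(\delta m\varepsilon/2)^{1-1/\alpha}.$$

By Proposition 4, we can choose $K_0\ge4$ so that $\mathbb ED_{2N}\le\varepsilon N/8$.

Let $G$ be the event that both of the following hold.

1. $|\lambda(A_n-A_{n-\ell})-\ell|\le\varepsilon N$ for all $\ell\le2N$.
2. At least $4m\varepsilon$ of $Y_{N+1},\dots,Y_{2N}$ exceed $4t$. We call these jobs *long*.

By the inequalities of Markov and Chebyshev, each condition fails with probability at most $1/8$. The event $G$ does not involve $Y_1,\dots,Y_N$.

Condition on all coordinates other than $Y_1,\dots,Y_N$. Since $\mathbb P(\mathcal U)\ge1/2$, the conditional probability of $\mathcal U$ is at least $1/4$ on an event of probability at least $1/3$. That event meets $G$.

Fix the other coordinates at a point of the intersection. Replace $(Y_1,\dots,Y_N)$ by its conditional mean $(y_1,\dots,y_N)$ over the section of $\mathcal U$. The resulting point lies in $\mathcal U$, and

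$$y_j\le4\quad\text{for } j\le N,\qquad\sum_{j=1}^Ny_j\ge N-4\,\mathbb ED_N\ge(1-\varepsilon)N.$$

We show that $W_n\ge\varepsilon t/2-4$ at this point. We may assume that $W_n<t-4$.

For small $\varepsilon$, condition 1 gives $A_n-A_{n-2N}\le3t$. Each long job therefore begins by $B_{n-N}$ and completes after $A_n+t>B_n+4$. The jobs $n-N,\dots,n-1$ are served entirely within $[B_{n-N},B_n+4)$, and at most $(1-4\varepsilon)m$ servers are available to them there. Hence

$$\begin{aligned}(1-\varepsilon)N&\le(1-4\varepsilon)\,m\,(W_n+4+A_n-A_{n-N})\\&\le m(W_n+4)+\frac{(1-4\varepsilon)(1+\varepsilon)}{1-\varepsilon}N\\&\le m(W_n+4)+(1-2\varepsilon)N.\end{aligned}$$

Thus $W_n+4\ge\varepsilon N/m\ge\varepsilon t/2$. □

**THEOREM 4 (Order of the Best Convex Bound).** *There are $\rho_0<1$ and $c,K>0$ such that the following holds for all $m\ge1$, $\rho\in[\rho_0,1)$ and $\eta\in(0,1/2]$.*

**(a)** *If $1<\alpha<2$, then*

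$$c\,\Psi(m,\rho,\eta)\le\widehat W(m,\rho,\eta)\le K\,\Psi(m,\rho,\eta).$$

**(b)** *If $\alpha=2$, then*

$$c\left(1+\frac1{m(1-\rho)}\right)\le\widehat W(m,\rho,\eta)\le K\left(1+\frac1{m(1-\rho)\eta}\right).$$

*Proof of Theorem 4.* Theorem 2 gives both upper bounds.

**(a)** Proposition 5 shows that $\widehat W+K$ is at least a constant multiple of the second term of $\Psi$. The same holds for the first term. This follows from Proposition 6 when $m\varepsilon\ge K_0$, and from Proposition 5 when $m\varepsilon<K_0$. Hence $\widehat W\ge c\Psi-K$. Since $\Psi\to\infty$ as $\rho\to1$, uniformly in $m$ and $\eta$, the additive constant can be absorbed.

**(b)** Fix $\rho_1\in(\rho_c,1)$ and $w>0$ satisfying Eq. (8). Theorem 1 gives $\widehat W\ge w$ for all $\rho\ge\rho_1$ and all $m$ above a constant $m_1$. Proposition 5 gives $\widehat W\ge c/(m\varepsilon)-K$, which exceeds $w$ for $m\le m_1$ once $\varepsilon$ is small. So $\widehat W\ge w$ for every $m$. It follows that $(1+K/w)\widehat W\ge c/(m\varepsilon)$, and the two bounds together give the claim. □

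### 5.3. Implications and Insights

**(a) How Far Eq. (1) Can Be Improved:** For fixed $\eta\le1/2$ and $\rho\ge\rho_0$, both cases of Theorem 4 read

$$\widehat W(m,\rho,\eta)=\Theta\left(\frac{1/m+1-\rho}{(1-\rho)^{1/(\alpha-1)}}\right).$$

Additional servers improve the order of the best bound until $m$ is about $1/(1-\rho)$. Beyond that point they give no further gain.

**(b) Light Tails:** By the bound of Li and Goldberg (2025), each fixed quantile of the stationary wait is $O(1/(m(1-\rho)))$ in heavy traffic. In the regime of Halfin and Whitt (1981), where $1-\rho$ has order $m^{-1/2}$, every convex bound is therefore too large by a factor of order at least $\sqrt m$.

**(c) Heavy Tails:** At a fixed $\rho\ge\rho_0$, the probability of waiting vanishes as $m\to\infty$. The best convex bound stays at order $(1-\rho)^{-(2-\alpha)/(\alpha-1)}$. Its exponent is exactly one less than the exponent in Eq. (1). Moreover, the bound grows like $\eta^{-1/(\alpha-1)}$ as $\eta\to0$ for every $m$, just as it does for one server.

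## 6. Concluding Remarks

Convex uncertainty sets lose nothing in a single-server queue. With many servers and a coverage requirement, they certify zero waiting below $\rho_c=1/\kappa$ and cannot do so above it. In heavy traffic at a fixed coverage of at least $1/2$, the polyhedron in Eqs. (10)–(12) is optimal up to a constant factor among all convex sets.

We have not determined the exact limit of $\widehat W(m,\rho,\eta)$ as $m\to\infty$ for $\rho\ge\rho_c$, nor the sharp dependence on $\eta$ when $\alpha=2$. The constants in Theorems 2 and 4 are not optimized.
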